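\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\ci}[2]{\inf[\,#1\mid #2\,]}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\Good}{\mathcal{C}}
\newcommand{\Signed}{\mathcal{S}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\step}{\par\medskip\noindent$\bullet$ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}

\title{Conditional Infimum,\\ Principal Roots and Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic minimization problem displays hidden convexity when the conditional infimum of its objective, with respect to its constraints, is convex. For constraints on the squares of the variables, Chancelier and De Lara characterize this property by a sign condition. We ask which other quadratic mappings obey such a law. We introduce the notion of principal root, which selects a greatest element in each fiber, and we show that every principal root yields a full-dimensional convex cone of objectives with convex conditional infimum, described by a sign condition. Conversely, for a definite quadratic mapping with $d\geq2$ variables and at least $d$ independent components, these cones contain all such objectives outside of an algebraic hypersurface. There are at most $2^d$ cones and, up to linear changes of variables, only the square mapping has that many. Finally, for the squared magnitude of a real polynomial, we obtain a characterization without any exceptional set. It determines all the quadratic costs to which the energy delay theorem for minimum-phase filters extends.
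\end{abstract}

\section{Introduction}

Global minimizers are far easier to compute, and to certify, for convex problems than for nonconvex ones. Hence the lasting interest in problems that become convex after a change of variables (see the survey~\cite{Xia}). Quadratic problems supply the main examples. With very few constraints, hidden convexity comes from the theorems on the range of quadratic forms that underlie the S-procedure~\cite{PT}; recent contributions are~\cite{HN,Per}. With many constraints, one needs structure. The best known structure is a sign pattern of the matrices~\cite{Zhang,KK,SL}, which is still a building block of the latest exactness results for semidefinite relaxations~\cite{KKA}.

Chancelier and De Lara~\cite{CDL} approach the subject through the \emph{conditional infimum} of a function~$q$ with respect to a mapping~$\theta$,
\[
\ci{q}{\theta}(x)=\inf\{q(w) : \theta(w)=x\}.
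\]
When this function is convex, the minimization of $q+\phi\circ\theta$ reduces to a convex program, for every convex function~$\phi$. Let $\sigma(w)=(w_1^2,\dots,w_d^2)$ be the square mapping, and let $q(w)=w\T\Lambda w+\delta\T w$. By~\cite[\S3.1.3]{CDL}, the function $\ci{q}{\sigma}$ is convex if and only if the pair $(\Lambda,\delta)$ can be put in \emph{block-signed} form, that is,
\begin{equation}\label{eq:block}
\exists\,\varepsilon\in\{-1,1\}^d,\qquad \varepsilon_i\varepsilon_j\Lambda_{ij}\leq0\quad(\forall i\neq j),\qquad \varepsilon_i\delta_i\leq0\quad(\forall i).
\end{equation}
The shape of this answer is surprising. The conditional infimum is not additive in~$q$, so there is no apparent reason why its convexity should be expressed by linear inequalities. Yet the functions~\eqref{eq:block} form $2^d$ convex cones, each of full dimension. \emph{Which quadratic mappings share this feature with the square mapping, and what replaces the block-signed form?}

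In this paper, we answer the question for definite quadratic mappings $\theta\colon\RR^d\to\RR^p$ with $p\geq d$. The relevant property of the square mapping turns out to be that each fiber has a greatest element, namely~$\sqrt{x}$. We call \emph{principal root} a mapping~$\rho$ which selects, in each fiber of~$\theta$, a greatest element for some vectorial order. We obtain four results.
\begin{itemize}
\item For a principal root~$\rho$ and a quadratic function~$q$, the function $q\circ\rho$ is convex if and only if $\rho$ minimizes~$q$ on every fiber, and if and only if $q$ satisfies a sign condition (Theorem~\ref{th:sign}).
\item If $p\geq d\geq2$, every open set of quadratic functions with convex conditional infimum comes from principal roots. There is no such nonempty open set if $p>d$ (Theorem~\ref{th:converse}).
\item There are at most $2^d$ principal roots, and equality characterizes the square mapping (Theorem~\ref{th:count}).
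\item For the mapping which sends a real polynomial to its squared magnitude on the imaginary axis, we determine all the quadratic functions with convex conditional infimum (Theorem~\ref{th:hurwitz}).
\end{itemize}

The closest earlier works deal with the stable convexity of the range of a quadratic mapping. Gutkin, Jonckheere and Karow~\cite{GJK}, Sheriff~\cite{She} and Dymarsky~\cite{Dym} relate it to the absence of degenerate supporting hyperplanes, and dimension bounds in this spirit go back to~\cite{FL}. We borrow this notion of nondegeneracy. Our contribution is to solve the nonlinear condition that it imposes on the objective, when $p\geq d$. Our sign condition has the form of the Beurling--Deny criterion~\cite{BD}, and its boundary version resembles cross-positivity~\cite{SV}, although the set of values of a principal root need not be convex. For polynomials, several extremal properties of the minimum-phase factor are classical~\cite{Rob,Wil,MW,McC}. Each of them amounts to a sufficient condition on~$q$, and we compare them with our necessary and sufficient condition in~\S\ref{ss:comparison}.

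The plan is the following. In Sect.~\ref{s:prelim}, we define principal roots and establish their geometric properties. In Sect.~\ref{s:main}, we prove the general results, with their consequences for minimization problems and for the S-procedure. In Sect.~\ref{s:poly}, we treat polynomials. Sect.~\ref{s:conclusion} contains closing remarks, and two proofs are deferred to Appendices~\ref{a:count} and~\ref{a:kink}.

\section{Conditional infimum with respect to a quadratic mapping}\label{s:prelim}

In~\S\ref{ss:def}, we define principal roots and give examples. In~\S\ref{ss:prop}, we study them by means of Lagrange multipliers.

We write $A\succeq0$ (resp.\ $A\succ0$) when the symmetric matrix~$A$ is positive semidefinite (resp.\ definite). A \emph{quadratic function} is a function
\[
q(w)=w\T\Lambda w+\delta\T w,\qquad w\in\RR^d,
\]
with $\Lambda$ symmetric, possibly zero. We identify it with the pair $(\Lambda,\delta)$.

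\subsection{Definitions and examples of principal roots}\label{ss:def}

\subsubsection{Background on quadratic mappings}

Let $\Gamma^1,\dots,\Gamma^p$ be $d\times d$ symmetric matrices, and set
\[
\Gamma(y)=\sum_{j=1}^p y_j\Gamma^j,\qquad \theta(u,v)=(u\T\Gamma^jv)_{j=1,\dots,p},\qquad \theta(w)=\theta(w,w).
\]
Throughout, we suppose that $\theta\colon\RR^d\to\RR^p$ is a \emph{definite quadratic mapping}: the matrices $\Gamma^j$ are linearly independent, and $\Gamma(y)\succ0$ for some $y\in\RR^p$.

Then, preimages of compact sets are compact. Therefore, the range $X=\theta(\RR^d)$ is a closed cone, and $\ci{q}{\theta}$ is a proper function with effective domain~$X$, whose epigraph is the closed set
\begin{equation}\label{eq:epi}
\{(\theta(w),t) : w\in\RR^d,\ t\geq q(w)\}.
\end{equation}

A point~$w$ is \emph{regular} if the derivative $v\mapsto2\theta(w,v)$ is onto or, equivalently, if $y\mapsto\Gamma(y)w$ is injective. Regular points are mapped into~$\inte X$. If there is one, they are dense, since the other points form an algebraic set. A \emph{chamber} is a connected component of the set of regular points. Chambers are open and invariant under multiplication by positive scalars.

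\subsubsection{Definition of a principal root}

A closed convex cone $P\subset\RR^d$ is \emph{pointed} if it contains no line. It then defines an order on~$\RR^d$, and the set
\[
P^{+}=\{c\in\RR^d : c\T v>0,\ \forall v\in P\setminus\{0\}\}
\]
is open, nonempty and dense in the dual cone of~$P$.

\begin{definition}
A mapping $\rho\colon X\to\RR^d$ is a \emph{principal root} of~$\theta$ if there exists a pointed closed convex cone~$P$ such that, for every $x\in X$,
\[
\theta(\rho(x))=x\qquad\text{and}\qquad \theta(w)=x\implies\rho(x)-w\in P.
\]
In that case, we set $|w|=\rho(\theta(w))$ and $w^{\pm}=(|w|\pm w)/2$, for all $w\in\RR^d$.
\end{definition}

As $w$ and $-w$ lie in the same fiber, both $w^+$ and $w^-$ belong to~$P$. Hence, so does their sum, that is,
\begin{equation}\label{eq:inP}
\rho(X)\subset P.
\end{equation}
As a greatest element is unique, we have $(tw)^\pm=tw^\pm$ for $t>0$.

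\subsubsection{Examples}

\begin{example}[Square mapping]\label{ex:square}
For every $\varepsilon\in\{-1,1\}^d$, the mapping $x\mapsto(\varepsilon_i\sqrt{x_i})_i$ is a principal root of~$\sigma$, the cone~$P$ being the orthant that contains~$\varepsilon$.
\end{example}

\begin{example}[Square of a matrix]\label{ex:matrix}
On the space of symmetric matrices, the mapping $w\mapsto w^2$ has the principal root $x\mapsto x^{1/2}$, since $(w^2)^{1/2}\succeq w$.
\end{example}

Further examples are given in~\S\ref{ss:existence} and in Sect.~\ref{s:poly}.

\subsection{Properties of principal roots}\label{ss:prop}

\subsubsection{Certified points and nondegenerate functions}

We say that $y\in\RR^p$ \emph{certifies} the point~$w$ for~$q$ if $w$ is a global minimizer of the Lagrangian $q+y\T\theta$, that is, if
\begin{subequations}
\begin{align}
2\big(\Lambda+\Gamma(y)\big)w+\delta&=0,\label{eq:stat}\\
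\Lambda+\Gamma(y)&\succeq0.\label{eq:psd}
\end{align}
\end{subequations}
We denote by $\Omega_q$ the set of the points that are certified by some~$y$. Minimizing first over each fiber, we get that
\begin{equation}\label{eq:argmin}
\operatorname*{arg\,min}_{x}\big(\ci{q}{\theta}(x)+y\T x\big)=\{\theta(w) : y\text{ certifies }w\}.
\end{equation}
Moreover, a certified point~$w$ minimizes~$q$ on its fiber, and $-y$ is a subgradient of $\ci{q}{\theta}$ at~$\theta(w)$.

We say that $q$ is \emph{nondegenerate} if $\Lambda+\Gamma(y)\succ0$ whenever $y$ certifies some point (compare with the absence of ``flat edges'' in~\cite[\S2.1]{Dym}). Otherwise, some~$y$ certifies all the points of a line.

When $p=d$ and $w$ is regular, Equation~\eqref{eq:stat} has a unique solution $y_q(w)$. The matrix
\[
M_q(w)=\Lambda+\Gamma(y_q(w))
\]
is linear in~$q$ and continuous in~$w$, and $w\in\Omega_q$ if and only if $M_q(w)\succeq0$.

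\begin{lemma}\label{le:nondeg}
Let $q$ be nondegenerate. Then $\Omega_q$ is nonempty and consists of regular points, so that $p\leq d$. If $p=d$, then
\begin{enumerate}
\item $\Omega_q$ is a chamber, and $\Omega_{q'}=\Omega_q$ for every nondegenerate~$q'$ close enough to~$q$;
\item $X$ is convex, and $\theta$ is a diffeomorphism from $\Omega_q$ onto $\inte X$;
\item $\ci{q}{\theta}$ is convex on $\inte X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Omega_q$ is the image of the nonempty convex set $\{y:\Lambda+\Gamma(y)\succ0\}$ by $y\mapsto-\frac12(\Lambda+\Gamma(y))^{-1}\delta$. Hence, it is nonempty and connected. Let $y$ certify~$w$, and suppose that $\Gamma(h)w=0$ with $h\neq0$. As $\Gamma(h)\neq0$, the matrix $\Lambda+\Gamma(y+th)$ is positive semidefinite and singular for some $t\in\RR$. But $y+th$ certifies~$w$, which contradicts nondegeneracy. Thus, $w$ is regular. From now on, $p=d$.

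\step Among regular points, $\Omega_q$ is defined both by $M_q(w)\succ0$ and by $M_q(w)\succeq0$. It is therefore open and closed in the set of regular points, hence is a chamber. For a fixed $w\in\Omega_q$, we have $M_{q'}(w)\succ0$ when $q'$ is close to~$q$. If $q'$ is nondegenerate, the chambers $\Omega_{q'}$ and $\Omega_q$ then meet, hence coincide.

\step Each point of $\Omega_q$ is the unique minimizer of~$q$ on its fiber. Thus, $\theta$ is a diffeomorphism from $\Omega_q$ onto an open subset of $\inte\co X$, where $\co$ denotes the convex hull. We show that this subset is also closed in $\inte\co X$. Let $y^k$ certify $w^k$, with $\theta(w^k)\to x\in\inte\co X$. We can suppose that $w^k\to w$. We have that
\[
q(w^k)+(y^k)\T\theta(w^k)\leq q(v)+(y^k)\T\theta(v),\qquad\forall v\in\RR^d.
\]
If $(y^k)$ were unbounded, dividing by $\|y^k\|$ would give a unit vector~$h$ such that $h\T x\leq h\T x'$ for all $x'\in\co X$, which is impossible at an interior point. Hence, $(y^k)$ has a cluster point, which certifies~$w$, and $x\in\theta(\Omega_q)$. By connectedness, $\theta(\Omega_q)=\inte\co X$. As $X$ is closed, we deduce that $X=\co X$.

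\step The function $\ci{q}{\theta}$ has a subgradient at each point of $\theta(\Omega_q)=\inte X$, hence is convex on this set.
\end{proof}

\begin{lemma}\label{le:closure}
Suppose that $X$ is convex, that there is a regular point, and that $F=\ci{q}{\theta}$ is convex on $\inte X$. Then $F$ is convex on~$\RR^p$. Moreover, for $x\in X$, $x^0\in\inte X$ and $x^t=(1-t)x+tx^0$, we have $F(x^t)\to F(x)$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Regular points are dense and are mapped into $\inte X$. Hence, the epigraph~\eqref{eq:epi} is the closure of its part above $\inte X$, which is convex. The last claim holds for every proper convex lower semicontinuous function~\cite[Corollary~7.5.1]{Roc}.
\end{proof}

\subsubsection{The chamber of a principal root}

For $c\in\RR^d$, we denote by $\ell_c$ the linear function $w\mapsto-c\T w$.

\begin{proposition}\label{pr:chamber}
Let $\rho$ be a principal root of~$\theta$, with cone~$P$. Then $p=d$, the range~$X$ is convex, $\Omega_\rho=\rho(\inte X)$ is a chamber, and $\rho$ is smooth on $\inte X$. For every $c\in P^+$, the function $\ell_c$ is nondegenerate and $\Omega_{\ell_c}=\Omega_\rho$. Finally, with the notation of Lemma~\ref{le:closure}, we have $\rho(x^t)\to\rho(x)$, so that $\rho$ is determined by its chamber.
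\end{proposition}

\begin{proof}
Let $c\in P^+$. The point $\rho(x)$ is the unique minimizer of $\ell_c$ on the fiber of~$x$. Hence, $\Omega_{\ell_c}\subset\rho(X)$. By~\eqref{eq:inP}, this set contains no line, so $\ell_c$ is nondegenerate.

Let $w\in\Omega_{\ell_c}$. By Lemma~\ref{le:nondeg}, $w$ is regular, so its fiber is, near~$w$, a manifold of dimension $d-p$. As $w=|w|$, the point~$w$ minimizes on this manifold all the functions $\ell_{c'}$, $c'\in P^+$. The tangent space is thus orthogonal to the open set~$P^+$, which gives $p=d$.

Now, Lemma~\ref{le:nondeg} shows that $X$ is convex, and that $\rho$ coincides on $\inte X$ with the inverse of the diffeomorphism $\theta\colon\Omega_{\ell_c}\to\inte X$. Lemma~\ref{le:closure}, applied to $\ci{\ell_c}{\theta}=-c\T\rho$, gives $c\T\rho(x^t)\to c\T\rho(x)$. As $P^+$ spans~$\RR^d$, we get that $\rho(x^t)\to\rho(x)$.
\end{proof}

\section{Principal roots and hidden convexity in quadratic optimization}\label{s:main}

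We denote by $\Good(\theta)$ the set of the quadratic functions~$q$ such that $\ci{q}{\theta}$ is convex. In~\S\ref{ss:sign}, we attach a convex cone $\Signed_\rho\subset\Good(\theta)$ to each principal root. In~\S\ref{ss:converse}, we show that these cones essentially exhaust $\Good(\theta)$. In~\S\ref{ss:existence}, we study the existence and the number of principal roots. In~\S\ref{ss:sproc}, we turn to minimization problems and to the S-procedure.

\subsection{Equivalence between sign condition and convexity along a principal root}\label{ss:sign}

\begin{theorem}\label{th:sign}
Let $\rho$ be a principal root of~$\theta$, with cone~$P$ and chamber~$\Omega_\rho$. For a quadratic function $q=(\Lambda,\delta)$, the following five properties are equivalent.
\begin{enumerate}
\item\label{it:convex} The function $q\circ\rho$ is convex on~$X$.
\item\label{it:min} We have $\ci{q}{\theta}=q\circ\rho$ on~$X$.
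\item\label{it:sign} For all $w\in\RR^d$, we have $(w^+)\T\Lambda w^-\leq0$ and $\delta\T w^-\leq0$.
\item\label{it:boundary} For every $u\in\partial\Omega_\rho$, there exists $v\in P\setminus\{0\}$ such that $\theta(u,v)=0$ and $v\T(2\Lambda u+\delta)\leq0$.
\item\label{it:cert} Every point of $\Omega_\rho$ is certified for~$q$.
\end{enumerate}
The functions with these properties, which we call \emph{$\rho$-signed}, form a closed convex cone $\Signed_\rho\subset\Good(\theta)$ with nonempty interior.
\end{theorem}

\begin{proof}
We use Proposition~\ref{pr:chamber} freely.

\step Item~\ref{it:min} $\iff$ Item~\ref{it:sign}. Item~\ref{it:min} states that
\[
q(|w|)-q(w)=4(w^+)\T\Lambda w^-+2\delta\T w^-\leq0,\qquad\forall w\in\RR^d.
\]
The two terms are positively homogeneous in~$w$, of degrees $2$ and~$1$. So their sum is always nonpositive if and only if each of them is.

\step Item~\ref{it:cert} $\implies$ Items~\ref{it:convex} and~\ref{it:min}. At each point of $\inte X$, the function $F=\ci{q}{\theta}$ equals $q\circ\rho$ and has a subgradient. By Lemma~\ref{le:closure}, it is convex, and $F(x)=\lim_{t\downarrow0}q(\rho(x^t))=q(\rho(x))$ for every $x\in X$.

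\step Item~\ref{it:convex} $\implies$ Item~\ref{it:cert}. Let $w\in\Omega_\rho$ and $y=-\nabla(q\circ\rho)(\theta(w))$. As $\rho\circ\theta$ is the identity on~$\Omega_\rho$, the gradient inequality shows that $w$ minimizes $q+y\T\theta$ on the open set~$\Omega_\rho$. A local minimizer of a quadratic function is global, so $y$ certifies~$w$.

\step Item~\ref{it:min} or Item~\ref{it:boundary} $\implies$ Item~\ref{it:cert}. Suppose that $M_q(w)$ is not positive semidefinite, for some $w\in\Omega_\rho$. Take $c\in P^+$. As $M_{\ell_c}(w)\succ0$, there exists $t>0$ such that
\[
M_{q+t\ell_c}(w)=M_q(w)+tM_{\ell_c}(w)
\]
is positive semidefinite and singular. Hence, some~$y$ certifies, for $q+t\ell_c$, all the points of a line~$\Delta$ through~$w$.

Under Item~\ref{it:min}, $\rho(x)$ is the unique minimizer of $q+t\ell_c$ on the fiber of~$x$. Thus, $\Delta\subset\rho(X)\subset P$, which is impossible.

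Under Item~\ref{it:boundary}, we observe that $\Delta$ is not contained in $\Omega_\rho\subset P$, hence contains a point $u\in\partial\Omega_\rho$. Equation~\eqref{eq:stat} at~$u$ reads $2\Lambda u+\delta-tc+2\Gamma(y)u=0$. Let $v$ be given by Item~\ref{it:boundary}. As $v\T\Gamma(y)u=y\T\theta(u,v)=0$, we get that $v\T(2\Lambda u+\delta)=tc\T v>0$, a contradiction.

\step Item~\ref{it:cert} $\implies$ Item~\ref{it:boundary}. Let $w^k\in\Omega_\rho$ tend to $u\in\partial\Omega_\rho$, and let $v^k$ be the solution of $\theta(w^k,v^k)=(\tr\Gamma^1,\dots,\tr\Gamma^d)$. Multiplying~\eqref{eq:stat} by~$v^k$, and then using~\eqref{eq:psd}, we obtain
\begin{equation}\label{eq:trace}
(v^k)\T(2\Lambda w^k+\delta)=-2\tr\Gamma(y_q(w^k))\leq2\tr\Lambda.
\end{equation}
The same computation for~$\ell_c$, with $c\in P^+$, gives $c\T v^k=2\tr M_{\ell_c}(w^k)>0$. Hence, $v^k\in P$. If a subsequence of $(v^k)$ were bounded, so would be the positive definite matrices $M_{\ell_c}(w^k)=\Gamma(y_{\ell_c}(w^k))$, and so would be the multipliers. In the limit, $u$ would be certified for~$\ell_c$, hence would belong to the open set~$\Omega_\rho$, which is false. Therefore, $\|v^k\|\to+\infty$. By~\eqref{eq:trace}, any cluster point~$v$ of $v^k/\|v^k\|$ has the required properties.

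\step The set $\Signed_\rho$ is a closed convex cone by Item~\ref{it:sign}, and is contained in $\Good(\theta)$ by Items~\ref{it:convex} and~\ref{it:min}. For $c\in P^+$, it contains $\ell_c$ and $-\ell_c^2$, because $w^\pm\in P$. These functions span the space of quadratic functions, so $\Signed_\rho$ has nonempty interior.
\end{proof}

In Example~\ref{ex:square}, Item~\ref{it:sign} is the block-signed condition~\eqref{eq:block} for the given~$\varepsilon$. In Example~\ref{ex:matrix}, it holds for $q(w)=-\tr(wAwA)$ with $A$ symmetric, and Item~\ref{it:convex} is then the concavity theorem of Wigner and Yanase~\cite{WY}.

\subsection{From convex conditional infima to principal roots}\label{ss:converse}

We first show how nondegenerate functions produce a principal root.

\begin{lemma}\label{le:construct}
Suppose that $p\geq d$. Let $\Lambda$ be a symmetric matrix, and $O\subset\RR^d$ be a nonempty connected open set such that $q_\delta=(\Lambda,\delta)$ is nondegenerate for all $\delta\in O$. Then $\theta$ has a principal root~$\rho$, with cone $P=\{v:\delta\T v\leq0,\ \forall\delta\in O\}$, such that $\Omega_\rho=\Omega_{q_\delta}$ for all $\delta\in O$.
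\end{lemma}

\begin{proof}
The closed convex cone~$P$ is pointed because $O$ is open. By Lemma~\ref{le:nondeg}, $p=d$, and the chamber $\Omega_{q_\delta}$ is locally constant in~$\delta$, hence is a fixed chamber~$\Omega$. On $\inte X$, we define $\rho$ as the inverse of $\theta\colon\Omega\to\inte X$. It satisfies $\rho(t^2x)=t\rho(x)$ for $t>0$.

Let $\delta\in O$, and let $G_\delta$ be the conditional infimum of $w\mapsto\delta\T w$. If $\theta(w)=x\in\inte X$, then $q_\delta(t\rho(x))\leq q_\delta(tw)$ for all $t>0$. Dividing by~$t$ and letting $t\downarrow0$, we get that $\delta\T\rho(x)\leq\delta\T w$. Thus,
\[
G_\delta(x)=\delta\T\rho(x)=\lim_{t\downarrow0}\frac1t\ci{q_\delta}{\theta}(t^2x),\qquad\forall x\in\inte X,
\]
and $G_\delta$ is convex on $\inte X$, as a limit of convex functions.

For $x\in X\setminus\inte X$, we define $\rho(x)$ as a cluster point of $\rho(x^t)$ when $t\downarrow0$, with $x^t$ as in Lemma~\ref{le:closure}. Then $\theta(\rho(x))=x$, and this lemma gives $\delta\T\rho(x)=G_\delta(x)$ for all $\delta\in O$. This equality now holds on the whole of~$X$. It means that $\rho(x)-w\in P$ whenever $\theta(w)=x$.
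\end{proof}

\begin{theorem}\label{th:converse}
Let $\theta\colon\RR^d\to\RR^p$ be a definite quadratic mapping with $p\geq d\geq2$. Then
\begin{equation}\label{eq:union}
\inte\Good(\theta)=\bigsqcup_{\rho\text{ principal root of }\theta}\inte\Signed_\rho,
\end{equation}
the union being disjoint. The elements of $\Good(\theta)$ that belong to no cone $\Signed_\rho$ lie in the zero set of a nonzero polynomial in $(\Lambda,\delta)$. In particular, $\Good(\theta)$ has nonempty interior if and only if $\theta$ has a principal root, which never happens when $p>d$.
\end{theorem}

\begin{proof}
The inclusion $\supset$ in~\eqref{eq:union} follows from Theorem~\ref{th:sign}.

\step We show that the pairs $(w,z)$ such that $\theta(w,z)$ and $\theta(z)$ are linearly independent are dense. As the other pairs form an algebraic set, it suffices to find one. Since $p\geq2$, there are two nonproportional matrices $\Gamma(y^0)\succ0$ and $\Gamma(y^1)$. By simultaneous diagonalization, there are vectors $a,b$ on which their Gram matrices are $\operatorname{diag}(1,1)$ and $\operatorname{diag}(\alpha,\beta)$, with $\alpha\neq\beta$. For $w=a$ and $z=a+b$, the linear forms $y^0,y^1$ take the values $(1,\alpha)$ on $\theta(w,z)$, and $(2,\alpha+\beta)$ on $\theta(z)$. These two vectors are independent.

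\step We show that every $q\in\inte\Good(\theta)$ is nondegenerate. Suppose that $y$ certifies~$w$, and that $M=\Lambda+\Gamma(y)$ has a nonzero kernel vector~$z$. Take $(w',z')$ close to $(w,z)$ in the dense set above, and a small $\eta>0$. With $\Pi$ the orthogonal projector onto $(z')^\perp$, set
\[
M'=\Pi(M+\eta I)\Pi,\qquad q'=\big(M'-\Gamma(y),\,-2M'w'\big).
\]
The function $q'$ is close to~$q$, hence belongs to $\Good(\theta)$. As $M'\succeq0$ has kernel $\RR z'$, the points that $y$ certifies for~$q'$ are exactly those of $w'+\RR z'$. By~\eqref{eq:argmin}, the set of minimizers of the convex function $x\mapsto\ci{q'}{\theta}(x)+y\T x$ is
\[
\{\theta(w')+2t\,\theta(w',z')+t^2\theta(z') : t\in\RR\}.
\]
This parabola is not convex, a contradiction.

\step Let $q=(\Lambda,\delta)\in\inte\Good(\theta)$. All the functions~$q'$ close to~$q$ are nondegenerate. Lemma~\ref{le:construct}, applied with a small ball~$O$ around~$\delta$, gives a principal root~$\rho$ such that $\Omega_\rho=\Omega_q$. By Lemma~\ref{le:nondeg}, we have $\Omega_{q'}=\Omega_\rho$ for $q'$ close to~$q$. So these functions satisfy Item~\ref{it:cert} of Theorem~\ref{th:sign}, and $q\in\inte\Signed_\rho$.

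If $q$ also belongs to $\Signed_{\rho'}$, then the chamber $\Omega_{\rho'}$ is contained in the chamber $\Omega_q=\Omega_\rho$. Hence, $\rho'=\rho$ by Proposition~\ref{pr:chamber}. This proves~\eqref{eq:union}.

\step The set $\Good(\theta)$ is defined by a first-order formula over the reals, hence is semialgebraic by the Tarski--Seidenberg theorem. So $\Good(\theta)\setminus\inte\Good(\theta)$ is a semialgebraic set with empty interior, and such a set lies in the zero set of a nonzero polynomial~\cite[Chapter~2]{BCR}. The last claim follows from~\eqref{eq:union}, Theorem~\ref{th:sign} and Proposition~\ref{pr:chamber}.
\end{proof}

The assumption $p\geq d$ cannot be dropped. For $\theta(w)=\|w\|^2$ and $d\geq2$, there is no principal root, whereas every quadratic function has a convex conditional infimum (this is the hidden convexity of the trust region subproblem). Example~\ref{ex:lorentz} below shows that the exceptional set cannot be dropped either.

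\subsection{Existence and number of principal roots}\label{ss:existence}

\begin{corollary}\label{co:existence}
Suppose that $p=d$. Then $\theta$ has a principal root if and only if the union of the ranges of the singular positive semidefinite matrices $\Gamma(y)$ is not dense in~$\RR^d$.
\end{corollary}

\begin{proof}
By~\eqref{eq:stat}--\eqref{eq:psd}, the function $\ell_c$ is nondegenerate if and only if $c$ is outside of this union. We apply Proposition~\ref{pr:chamber} in one direction, and Lemma~\ref{le:construct} with $\Lambda=0$ in the other.
\end{proof}

\begin{example}[Resistive networks]
Let $Y\succ0$ have nonpositive off-diagonal entries, and let $\theta(w)=(w_i(Yw)_i)_i$ be the powers injected at voltages~$w$. We have $\Gamma(y)_{ij}=(y_i+y_j)Y_{ij}/2$. If $\Gamma(y)\succeq0$, then $y\geq0$, so $\Gamma(y)$ has nonpositive off-diagonal entries. If it is also singular, its kernel contains a nonzero nonnegative vector by the Perron--Frobenius theorem, so its range contains no vector with all entries negative. By Lemma~\ref{le:construct}, there is a principal root with cone~$\RR^d_+$. The convexity of the range and the existence of a high-voltage solution are known for such networks~\cite{Dym,JDS}. Theorem~\ref{th:sign} adds that every quadratic cost which is always minimized by this solution is, along it, a convex function of the powers.
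\end{example}

\begin{example}[An open set of mappings, and an exceptional function]\label{ex:lorentz}
Let $d\geq3$, write $w=(t,v)\in\RR\times\RR^{d-1}$, and let $\theta(w)=(t^2+\|v\|^2,2tv)$. A nonzero matrix $\Gamma(y_0,y')$ is positive semidefinite and singular exactly when $y_0=\|y'\|$. Its kernel is then spanned by $(\|y'\|,-y')$, which is not orthogonal to $c=(1,0)$. By compactness of the unit spheres, no such kernel vector becomes orthogonal to~$c$ when $c$ and the matrices $\Gamma^j$ are slightly perturbed. By Corollary~\ref{co:existence}, every quadratic mapping close to~$\theta$ has a principal root.

Now, take $q(w)=t^2$. On $X=\{(x_0,x'):x_0\geq\|x'\|\}$, we have
\[
\ci{q}{\theta}(x_0,x')=\tfrac12\Big(x_0-\sqrt{x_0^2-\|x'\|^2}\Big),
\]
which is convex. However, on the fiber of $(1,0)\in\inte X$, the minimizers of~$q$ form the sphere $\{t=0,\ \|v\|=1\}$, so none of them is regular. Hence, $q$ is $\rho$-signed for no principal root~$\rho$.
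\end{example}

Thus, many mappings have principal roots. The next result, proved in Appendix~\ref{a:count}, shows that the mapping considered in~\cite{CDL} is the unique extremal one.

\begin{theorem}\label{th:count}
A definite quadratic mapping~$\theta$ on~$\RR^d$ has at most $2^d$ principal roots. It has exactly $2^d$ if and only if $\theta(w)=A\,\sigma(Bw)$ for some nonsingular $d\times d$ matrices $A$ and~$B$.
\end{theorem}

\subsection{Application to minimization problems and to the S-procedure}\label{ss:sproc}

\begin{corollary}\label{co:sproc}
Let $\rho$ be a principal root of~$\theta$, and let $q\in\Signed_\rho$.
\begin{enumerate}
\item Let $\phi\colon\RR^d\to\RR\cup\{+\infty\}$ be convex, and set $x(W)=(\tr\Gamma^jW)_j$. Then
\begin{align*}
\inf_{w\in\RR^d}\ q(w)+\phi(\theta(w))&=\inf_{x\in X}\ q(\rho(x))+\phi(x)\\
&=\inf_{(w,W):\,W\succeq ww\T}\ \tr\Lambda W+\delta\T w+\phi(x(W)),
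\end{align*}
and the last two problems are convex. If $(w,W)$ solves the third problem, then $\rho(x(W))$ solves the first.
\item Let $f^0=q+\varpi^0$ and $f^i=(y^i)\T\theta+\varpi^i$, $i=1,\dots,m$, where $m$ is arbitrary, $y^i\in\RR^d$ and $\varpi^i\in\RR$. Suppose that $f^1,\dots,f^m$ are simultaneously positive at some point. If $f^0\geq0$ wherever $f^1,\dots,f^m\geq0$, then there exist $\alpha_1,\dots,\alpha_m\geq0$ such that $f^0-\sum_i\alpha_if^i\geq0$ on~$\RR^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first equality is Item~\ref{it:min} of Theorem~\ref{th:sign}, and the third problem is a relaxation of the first. If $W\succeq ww\T$, there is a finitely supported random vector~$\xi$ with $\mathbb{E}\xi=w$ and $\mathbb{E}\xi\xi\T=W$. Then $x(W)=\mathbb{E}\theta(\xi)\in X$, and Jensen's inequality gives
\[
q(\rho(x(W)))\leq\mathbb{E}\,q(|\xi|)\leq\mathbb{E}\,q(\xi)=\tr\Lambda W+\delta\T w.
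\]
This proves the first item.

For the second item, consider the minimization of the convex function $q\circ\rho+\varpi^0$ over~$X$, under the affine constraints $(y^i)\T x+\varpi^i\geq0$. Its value is nonnegative, and it has a feasible point in $\inte X$. By~\cite[Theorem~28.2]{Roc}, there exist $\alpha_i\geq0$ such that $q(\rho(x))+\varpi^0\geq\sum_i\alpha_i((y^i)\T x+\varpi^i)$ on~$X$. We take $x=\theta(w)$ and use $q(w)\geq q(|w|)$.
\end{proof}

\paragraph{Comparison with \cite[\S3.2 and \S4.2]{CDL}.}
The results given there require jointly diagonalizable constraint matrices. Corollary~\ref{co:sproc} does not. By Example~\ref{ex:lorentz}, it applies to an open set of systems of $d$ quadratic forms in $d$ variables. By Theorem~\ref{th:converse}, a definite system of more than $d$ independent forms admits no open set of objectives with convex conditional infimum.

\section{Conditional infimum and spectral factorization}\label{s:poly}

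In~\S\ref{ss:magnitude}, we introduce the magnitude mapping and make its sign condition explicit. In~\S\ref{ss:hurwitz}, we show that it has no exceptional function. In~\S\ref{ss:comparison}, we pass to discrete time and compare with the literature.

\subsection{The magnitude mapping and Hurwitz-signed functions}\label{ss:magnitude}

Let $n\geq1$. We identify $\RR^{n+1}$ with the space $\Poly_n$ of the real polynomials $w(s)=\sum_{k=0}^nw_ks^k$, and we write $\Lambda(u,v)=u\T\Lambda v$. The \emph{magnitude mapping} $\mu\colon\RR^{n+1}\to\RR^{n+1}$ sends $w$ to the coefficients of the even polynomial
\[
\mu(w)=w(s)w(-s).
\]
To know $\mu(w)$ is to know the modulus of $w(\mathrm{i}\omega)$ for all $\omega\in\RR$. This is a definite quadratic mapping. Indeed, the values $\mu(s^k)=(-1)^ks^{2k}$ span the target space, and summing $\mu(w)$ over $n+1$ distinct imaginary points gives a positive definite form. As before, $X$ denotes the range.

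Let $H_n$ be the set of \emph{Hurwitz polynomials}: those of degree exactly~$n$, with positive leading coefficient, whose zeros all have negative real part. Its closure $\Hbar_n$ consists of~$0$ and of the polynomials of degree at most~$n$ with positive leading coefficient and no zero of positive real part. One inclusion is Hurwitz's theorem on limits of zero-free functions, and the other follows by considering $w(s+\eta)(1+\eta s)^{n-\deg w}$ as $\eta\downarrow0$.

Every nonzero $w\in\Poly_n$ is the product of a scalar~$\lambda$, of factors $s+a$, and of factors $s^2+as+b$ with $a^2<4b$. By unique factorization, the fiber of~$w$ is obtained by changing the signs of~$\lambda$ and of the numbers~$a$. When all of them are nonnegative, we get the unique element of the fiber in~$\Hbar_n$. Expanding the product shows that its coefficients dominate those of the other elements. This \emph{Hurwitz factor} is therefore a principal root~$\rho$ of~$\mu$, with cone $P=\RR_+^{n+1}$ and with $\rho(X)=\Hbar_n$.

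Every $w\in H_n$ is regular. Indeed, suppose that
\[
2\mu(w,v)=w(s)v(-s)+w(-s)v(s)=0,
\]
with $v\in\Poly_n$. As $w(s)$ and $w(-s)$ are coprime, $w$ divides~$v$. So $v$ is a scalar multiple of~$w$, and then $v=0$. We deduce that
\begin{equation}\label{eq:Hn}
H_n\subset\Omega_\rho\qquad\text{and}\qquad\partial\Omega_\rho\subset\Hbar_n\setminus H_n.
\end{equation}

\begin{definition}
A quadratic function $(\Lambda,\delta)$ on $\Poly_n$ is \emph{Hurwitz-signed} if $\delta_k\leq0$ for all~$k$, and
\begin{equation}\label{eq:H}
\Lambda(u,su)=\sum_{i,j=0}^{n-1}\Lambda_{i,j+1}u_iu_j\leq0,\qquad\forall u\in H_{n-1}.
\end{equation}
\end{definition}

\begin{proposition}\label{pr:hurwitz}
For a quadratic function~$q$ on~$\Poly_n$, the following three properties are equivalent.
\begin{enumerate}
\item $q$ is $\rho$-signed, where $\rho$ is the Hurwitz factor.
\item Every $w\in H_n$ minimizes $q$ on its fiber.
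\item $q$ is Hurwitz-signed.
\end{enumerate}
\end{proposition}

\begin{proof}
Item~1 implies Item~2 by Theorem~\ref{th:sign}.

\step Suppose that Item~2 holds. For $w\in H_n$, the inequality $q(w)\leq q(-w)$ gives $\delta\T w\leq0$. As $s^k\in\Hbar_n$, we get that $\delta_k\leq0$. For $u\in H_{n-1}$, the inequality $q((1+s)u)\leq q((1-s)u)$ gives $4\Lambda(u,su)+2\delta\T(su)\leq0$. Replacing $u$ by $tu$ and letting $t\to+\infty$, we obtain~\eqref{eq:H}.

\step Suppose that Item~3 holds. By continuity, \eqref{eq:H} extends to $\Hbar_{n-1}$. We check Item~\ref{it:boundary} of Theorem~\ref{th:sign} at each $w\in\Hbar_n\setminus H_n$, which suffices by~\eqref{eq:Hn}. If $w=0$, we take $v=1$. Otherwise, $w$ has degree less than~$n$ or has a zero on the imaginary axis, so one of the following cases occurs.
\begin{itemize}
\item[--] $w\in\Hbar_{n-1}$. We take $v=sw$, and $\Lambda(w,v)\leq0$.
\item[--] $w=su$ with $u\in\Hbar_{n-1}$. We take $v=u$, and $\Lambda(w,v)\leq0$.
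\item[--] $w=(s^2+b)u$ with $b>0$ and $u\in\Hbar_{n-2}$. We take $v=su$. As $u$ and $su$ belong to $\Hbar_{n-1}$, we have $\Lambda(w,v)=\Lambda(su,s^2u)+b\Lambda(u,su)\leq0$.
\end{itemize}
In these three cases, $v/w$ is an odd rational function, so $\mu(w,v)=0$. In all cases, $v$ is nonzero with nonnegative coefficients. Hence, $v\in P\setminus\{0\}$ and $2\Lambda(w,v)+\delta\T v\leq0$.
\end{proof}

Condition~\eqref{eq:H} only compares a Hurwitz polynomial with those obtained by reflecting one real zero. Proposition~\ref{pr:hurwitz} shows that this comparison controls all the reflections, of any number of real or complex zeros.

\subsection{Equivalence between Hurwitz-signed form and convex conditional infimum}\label{ss:hurwitz}

The following lemma, proved in Appendix~\ref{a:kink}, prevents the minimizer from switching between branches.

\begin{lemma}\label{le:kink}
Let $O\subset\RR^N$ be a nonempty connected open set, and let $f_1,\dots,f_r$ be polynomials of degree at most~$2$ in each variable. Suppose that $\min_if_i=F\circ h$ on~$O$, where $F$ is a proper convex function on~$\RR^p$ and $h\colon O\to\inte\operatorname{dom}F$ is differentiable. Then there is an index~$i$ such that $F\circ h=f_i$ on the whole of~$O$.
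\end{lemma}

\begin{theorem}\label{th:hurwitz}
Let $q$ be a quadratic function on~$\Poly_n$. The conditional infimum $\ci{q}{\mu}$ is convex if and only if one of the four functions $w\mapsto q(\pm w(\pm s))$ is Hurwitz-signed.
\end{theorem}

\begin{proof}
The four symmetries $w\mapsto\pm w(\pm s)$ preserve the fibers of~$\mu$, so the four functions have the same conditional infimum~$F$. Sufficiency follows from Proposition~\ref{pr:hurwitz} and Theorem~\ref{th:sign}. Conversely, suppose that $F$ is convex. By~\eqref{eq:Hn}, $\mu(H_n)$ is contained in $\inte X$, where $F$ is continuous.

\step \emph{Polynomials with real zeros.} For $\xi=(\lambda,a_1,\dots,a_n)$ with positive entries, and for $\varepsilon=(\varepsilon_0,\dots,\varepsilon_n)\in\{-1,1\}^{n+1}$, set
\[
W_\varepsilon(\xi)=\varepsilon_0\lambda\prod_{j=1}^n(1+\varepsilon_ja_js),
\]
and write $W(\xi)\in H_n$ when all the signs are positive. The fiber of $W(\xi)$ consists of the polynomials $W_\varepsilon(\xi)$. They are affine in each entry of~$\xi$, so Lemma~\ref{le:kink} provides one~$\varepsilon$ such that
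\begin{equation}\label{eq:branch}
F(\mu(W(\xi)))=q(W_\varepsilon(\xi)),\qquad\forall\xi.
\end{equation}

\step \emph{We can take $\varepsilon_1=\dots=\varepsilon_n$ in~\eqref{eq:branch}.} Suppose that these signs are not all equal, say $\varepsilon_1=1$ and $\varepsilon_2=-1$. The left hand side of~\eqref{eq:branch} is symmetric in $(a_1,a_2)$. With $v=\varepsilon_0\lambda\prod_{j\geq3}(1+\varepsilon_ja_js)$, this gives
\begin{align*}
0&=q\big((1+a_1s)(1-a_2s)v\big)-q\big((1+a_2s)(1-a_1s)v\big)\\
&=(a_1-a_2)\Big(4\Lambda(v,sv)-4a_1a_2\Lambda(sv,s^2v)+2\delta\T(sv)\Big).
\end{align*}
These polynomials~$v$ fill a subset of $\Poly_{n-2}$ with nonempty interior. Separating the homogeneous parts of this polynomial identity, we obtain
\[
\Lambda(v,sv)=\Lambda(sv,s^2v)=\delta\T(sv)=0,\qquad\forall v\in\Poly_{n-2}.
\]
Thus, $\delta_k=0$ for $0<k<n$. Moreover, the quadratic form $u\mapsto\Lambda(u,su)$ on $\Poly_{n-1}$ vanishes on the two hyperplanes $\{u_{n-1}=0\}$ and $\{u_0=0\}$, hence equals $\kappa u_0u_{n-1}/2$ for some $\kappa\in\RR$.

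The matrix $\Lambda'$ of the form $\Lambda(w,w)-\kappa w_0w_n$ therefore satisfies $\Lambda'(u,su)=0$ on $\Poly_{n-1}$, that is, $\Lambda'_{i,j+1}=-\Lambda'_{i+1,j}$ for $0\leq i,j<n$. So $(-1)^j\Lambda'_{ij}$ only depends on $i+j$, which means that $\Lambda'(w,w)$ is a linear function of~$\mu(w)$. Removing this term affects neither the convexity of~$F$ nor the minimizers on the fibers. In this step, we can thus suppose that
\[
q(w)=g(w_0,w_n),\qquad\text{where }g(\alpha,\beta)=\kappa\alpha\beta+\delta_0\alpha+\delta_n\beta.
\]
Now, $q(W_\varepsilon(\xi))$ depends on~$\varepsilon$ only through $\varepsilon_0$ and $\pi=\varepsilon_1\cdots\varepsilon_n$. If $\pi=1$, or if $n$ is odd, we replace each of $\varepsilon_1,\dots,\varepsilon_n$ by~$\pi$.

There remains the case where $\pi=-1$ and $n$ is even. The polynomial $\lambda(1+as)^n$ is the limit, as $\eta\downarrow0$, of $\lambda(1+2as+(a^2+\eta)s^2)^{n/2}$. The latter has no real zero, so $w_0w_n>0$ throughout its fiber. By continuity of~$F$, a cluster point of minimizers on these fibers minimizes~$q$ on the fiber of $\lambda(1+as)^n$. It satisfies $(w_0,w_n)=\pm(\lambda,\lambda a^n)$. Comparing with~\eqref{eq:branch}, we get that
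\[
\big(g(\varepsilon_0\alpha,-\varepsilon_0\beta)-g(\alpha,\beta)\big)\big(g(\varepsilon_0\alpha,-\varepsilon_0\beta)-g(-\alpha,-\beta)\big)=0,\qquad\forall\alpha,\beta>0.
\]
One of these two polynomial factors vanishes identically. Hence, \eqref{eq:branch} also holds with $\varepsilon=(1,1,\dots,1)$ or with $\varepsilon=(-1,1,\dots,1)$, and the claim is proved.

We now replace $q$ by $w\mapsto q(\varepsilon_0w(\varepsilon_1s))$. Then every $w\in H_n$ with only real zeros minimizes~$q$ on its fiber.

\step \emph{Polynomials with complex zeros.} We show, by induction on~$m$, that the same is true of every $w\in H_n$ with $m$ pairs of nonreal zeros, counted with multiplicity. Let $1\leq m\leq n/2$, and set now
\[
W_\varepsilon(\xi)=\varepsilon_0\lambda\prod_{j=1}^{m}(1+\varepsilon_ja_js+b_js^2)\prod_{j=m+1}^{n-m}(1+\varepsilon_ja_js).
\]
Here, $\xi=(\lambda,a,b)$ ranges over the convex open set~$O$ where all the entries are positive and $a_j^2<4b_j$ for $j<m$. No such condition is put on $(a_m,b_m)$. Again, $W(\xi)\in H_n$ corresponds to positive signs, and all the $W_\varepsilon(\xi)$ lie in its fiber. We have that
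\[
F(\mu(W(\xi)))=\min_\varepsilon q(W_\varepsilon(\xi)),\qquad\forall\xi\in O.
\]
Indeed, when $a_m^2<4b_m$, the $W_\varepsilon(\xi)$ exhaust the fiber; when $a_m^2\geq4b_m$, the polynomial $W(\xi)$ is itself a minimizer, by the induction hypothesis. By Lemma~\ref{le:kink}, the left hand side is a polynomial on~$O$. It coincides with $q(W(\xi))$ on the open subset $\{a_m^2>4b_m\}$, hence everywhere on~$O$. This completes the induction.

Thus, Item~2 of Proposition~\ref{pr:hurwitz} holds, and $q$ is Hurwitz-signed.
\end{proof}

\begin{example}[A sharp threshold]\label{ex:threshold}
Let $n=4$ and $q(w)=\kappa w_0w_4-w_2^2$, which is invariant under the four symmetries. We have $\Lambda(u,su)=\frac\kappa2u_0u_3-u_1u_2$. By the Routh--Hurwitz criterion, $H_3$ consists of the polynomials with positive coefficients such that $u_0u_3<u_1u_2$. Hence, $\ci{q}{\mu}$ is convex if and only if $\kappa\leq2$.
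\end{example}

\subsection{Autocorrelation constraints and energy delay}\label{ss:comparison}

A \emph{filter} is a real polynomial $g(z)=\sum_{k=0}^ng_kz^k$. Its \emph{autocorrelation} is $r(g)=(\sum_jg_jg_{j+k})_{k=0,\dots,n}$, and its \emph{reversal} is $z^ng(1/z)$. A nonzero filter is \emph{minimum-phase} if it has no zero in the open unit disc.

\begin{corollary}\label{co:filters}
Let $Q$ be a quadratic form on filters of degree at most~$n$. The minimum-phase filters minimize~$Q$ among the filters with the same autocorrelation if and only if
\begin{equation}\label{eq:delay}
Q(zh)\geq Q(h)\quad\text{for every minimum-phase $h$ of degree at most $n-1$.}
\end{equation}
The function $\ci{Q}{r}$ is convex if and only if~\eqref{eq:delay} holds for~$Q$ or for its composition with the reversal.
\end{corollary}

\begin{proof}
Set $z=(1-s)/(1+s)$ and $w(s)=(1+s)^ng(z)$. This is a linear bijection, and $\mu(w)=(1-s^2)^ng(z)g(1/z)$ is an invertible linear function of~$r(g)$. Minimum-phase filters correspond to the nonzero elements of $\pm\Hbar_n$, and the reversal corresponds to $s\mapsto-s$. If $u(s)=(1+s)^{n-1}h(z)$, then $h$ and $zh$ correspond to $(1+s)u$ and $(1-s)u$. So, with $\Lambda$ the matrix of~$Q$ in the variable~$w$, we have $Q(h)-Q(zh)=4\Lambda(u,su)$. It remains to apply Proposition~\ref{pr:hurwitz} and Theorems~\ref{th:sign} and~\ref{th:hurwitz}.
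\end{proof}

\paragraph{Comparison with \cite{Rob,Wil,MW,HES}.}
For $Q(g)=\sum_k\gamma_kg_k^2$, we have
\[
Q(zh)-Q(h)=\sum_{k=0}^{n-1}(\gamma_{k+1}-\gamma_k)h_k^2.
\]
Nondecreasing weights give Robinson's energy delay theorem~\cite{Rob} for polynomials. The choice $Q(g)=-g_0^2$ gives the computation of spectral factors by semidefinite programming~\cite{MW}, used for phase retrieval in~\cite[\S4.2]{HES}. More generally, the case where $Q(zh)\geq Q(h)$ for \emph{all}~$h$ follows from the extremal solutions of the Kalman--Yakubovich--Popov inequality~\cite{Wil}.

Condition~\eqref{eq:delay} is strictly weaker when $n\geq2$. Let the weights be concave and symmetric, that is, $\gamma_k=\gamma_{n-k}$. The differences $\beta_k=\gamma_{k+1}-\gamma_k$ are nonincreasing and satisfy $\beta_{n-1-k}=-\beta_k$. So the form $\sum_k\beta_kh_k^2$ is indefinite, unless the weights are constant. Nevertheless, let $h$ be minimum-phase. Comparing it with its reversal, for the nondecreasing weights $-\beta_k$, gives $-\sum_k\beta_kh_k^2\leq\sum_k\beta_kh_k^2$, which is~\eqref{eq:delay}. Thus, for every even convex function~$\psi$, the minimum-phase filter maximizes $\sum_k\psi(k-n/2)g_k^2$, and the maximum is a concave function of the autocorrelation.

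\paragraph{Comparison with \cite{McC}.}
McCullough shows that the coefficients of an outer factor have the largest moduli, even among vector-valued factors. For real coefficients, this corresponds to $q(w)=-w_k^2$ in Corollary~\ref{co:sproc}, and~\eqref{eq:H} then holds on all polynomials with nonnegative coefficients. For $0<\kappa\leq2$, the form $\Lambda(u,su)$ of Example~\ref{ex:threshold} takes positive values on such polynomials. Hence, this example is not a nonnegative combination of the costs considered in~\cite{Rob,Wil,MW,McC}.

\section{Conclusion}\label{s:conclusion}

The block-signed criterion of~\cite{CDL} is one instance of a general law. For a definite quadratic mapping with at least as many components as variables, the conditional infimum is convex on an open set of objectives exactly when the fibers have greatest elements. These objectives then form, up to a set of lower dimension, finitely many convex cones given by sign conditions. The square mapping is the only one that reaches $2^d$ cones. For the magnitude mapping, the description is exact. We have not addressed mappings with fewer components than variables, nor the complexity of testing Condition~\eqref{eq:H}.

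\appendix

\section{More on the number of principal roots}\label{a:count}

We use two classical facts.
\begin{itemize}
\item An intersection of $d$ quadrics in complex projective space has at most $2^d$ irreducible components, all dimensions counted together~\cite[Example~12.3.1]{Ful}.
\item If $d$ real quadratic forms $\theta_1,\dots,\theta_d$ in $d$ variables have no common nonzero complex zero, then they are algebraically independent, and $\RR[w]$ is a free module of rank $2^d$ over $\RR[\theta_1,\dots,\theta_d]$, with a homogeneous basis~\cite[\S2.3]{Stu}.
\end{itemize}
The third step below is the argument of Effros and St{\o}rmer~\cite{ES} on positive projections, which rests on Kadison's inequality.

\begin{proof}[Proof of Theorem~\ref{th:count}]
We can suppose that there is a principal root, so that $p=d$. Let $x\in\inte X$. By Proposition~\ref{pr:chamber}, distinct principal roots have disjoint chambers, hence give distinct regular solutions of $\theta(w)=x$. These are isolated points of the complex projective set $\{[t:w] : \theta(w)=t^2x\}$. So there are at most $2^d$ of them. The bound is reached by $w\mapsto A\sigma(Bw)$, by Example~\ref{ex:square}.

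Suppose now that there are $2^d$ principal roots $\rho_1,\dots,\rho_{2^d}$. Let $L$ be the span of the matrices~$\Gamma^j$. After a linear change of the variable~$w$, we have $I\in L$.

\step The projective set above has no other point than the $[1:\rho_i(x)]$. Hence, the fiber of every $x\in\inte X$ is $\{\rho_1(x),\dots,\rho_{2^d}(x)\}$, and $\theta$ has no nonzero complex zero.

\step We show that the average of a quadratic form $w\T Cw$ over this fiber is linear in~$x$. In a homogeneous basis of $\RR[w]$ over $\RR[\theta_1,\dots,\theta_d]$, the multiplication by $w\T Cw$ has diagonal entries that are homogeneous of degree~$2$ in~$w$. So its trace is a linear form in~$\theta$. At $\theta=x$, this is the trace on the quotient algebra $\RR[w]/(\theta-x)$. This algebra has dimension $2^d$, hence is the algebra of functions on the $2^d$ points of the fiber. The trace is thus $\sum_i\rho_i(x)\T C\rho_i(x)$.

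Consequently, there is a linear mapping~$E$, from the symmetric matrices to~$L$, such that
\[
w\T E(C)w=2^{-d}\sum_{v:\,\theta(v)=\theta(w)}v\T Cv\qquad\text{for every regular }w.
\]
Regular points being dense, $E$ is the identity on~$L$, and $C\succeq0$ implies $E(C)\succeq2^{-d}C$.

\step We show that $L$ is stable under squaring. Let $C\in L$ have the spectral decomposition $C=\sum_i\alpha_i\Pi_i$. As $\sum_iE(\Pi_i)=I$ and $\sum_i\alpha_iE(\Pi_i)=C$, we have that
\[
D=E(C^2)-C^2=\sum_i(\alpha_iI-C)E(\Pi_i)(\alpha_iI-C)\succeq0.
\]
But $E(D)=0$, so $D=0$ and $C^2\in L$. By polarization, $L$ is stable under $C\bullet C'=(CC'+C'C)/2$. Hence, it contains the powers and the spectral projectors of its elements.

\step Take $C\in L$ with the largest possible number of distinct eigenvalues, and let $\Pi$ be one of its spectral projectors. For every $C'\in L$, the matrix
\[
\Pi C'\Pi=2\Pi\bullet(\Pi\bullet C')-\Pi\bullet C'
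\]
belongs to~$L$. It is a multiple of~$\Pi$, for otherwise $C+\eta\Pi C'\Pi$ would have more distinct eigenvalues than~$C$, for small $\eta>0$. If the range of~$\Pi$ contained two orthonormal vectors $a$ and~$b$, then $a+\mathrm{i}b$ would be a nonzero complex zero of~$\theta$, which is excluded. So $C$ has $d$ spectral projectors of rank one. They span~$L$, since $\dim L=d$. Therefore, $L$ is the space of all the matrices that are diagonal in some basis, which is the announced form.
\end{proof}

\section{More on minima of polynomials}\label{a:kink}

\begin{proof}[Proof of Lemma~\ref{le:kink}]
We can suppose that the polynomials are distinct. Set $f=\min_if_i$, and call $i$ \emph{active} at~$\xi^0$ if $f_i(\xi^0)=f(\xi^0)$.

\step Let $y$ be a subgradient of~$F$ at $h(\xi^0)$. If $i$ is active at~$\xi^0$, then
\[
f_i(\xi)\geq f(\xi)\geq f_i(\xi^0)+y\T\big(h(\xi)-h(\xi^0)\big),\qquad\forall\xi\in O,
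\]
so $\nabla f_i(\xi^0)=Dh(\xi^0)\T y$. Thus, all the active polynomials have the same gradient at~$\xi^0$.

\step For $i<j$, write $f_i-f_j=R^2S$, with $R,S$ real polynomials and $S$ squarefree. By the assumption on the degrees, no cube of a nonconstant polynomial divides $f_i-f_j$. Hence, $R$ and~$S$ are coprime, and the algebraic set
\[
Z_{ij}=\{S=0,\ R=0\}\cup\{S=0,\ \nabla S=0\}
\]
has codimension at least~$2$. It follows that $O'=O\setminus\bigcup_{i<j}Z_{ij}$ is open, connected and dense in~$O$.

\step Let $i<j$ be both active at $\xi^0\in O'$. If we had $S(\xi^0)=0$, the gradient of $f_i-f_j$ at~$\xi^0$ would be $R(\xi^0)^2\nabla S(\xi^0)\neq0$, contrary to the first step. So $S(\xi^0)\neq0$, and $f_i-f_j$ is either nonnegative or nonpositive near~$\xi^0$. The active polynomials are thus totally ordered near~$\xi^0$, and $f$ coincides there with one of them.

The sets $\{\xi\in O' : f=f_i\text{ near }\xi\}$ are open and disjoint, and they cover~$O'$. By connectedness, one of them is~$O'$. By density, $f=f_i$ on~$O$ for the corresponding index.
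\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BD} A.~Beurling and J.~Deny. Espaces de Dirichlet. I. Le cas \'el\'ementaire. \emph{Acta Math.}, 99:203--224, 1958.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CDL} J.-P.~Chancelier and M.~De~Lara. Conditional infimum, hidden convexity and S-procedure. arXiv:2609.24661, 2026.

\bibitem{Dym} A.~Dymarsky. On the convexity of image of a multidimensional quadratic map. arXiv:1410.2254, 2014.

\bibitem{ES} E.~G.~Effros and E.~St{\o}rmer. Positive projections and Jordan structure in operator algebras. \emph{Math. Scand.}, 45:127--138, 1979.

\bibitem{FL} S.~Friedland and R.~Loewy. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. \emph{Pacific J. Math.}, 62:389--399, 1976.

\bibitem{Ful} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

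\bibitem{GJK} E.~Gutkin, E.~A.~Jonckheere, and M.~Karow. Convexity of the joint numerical range: topological and differential geometric viewpoints. \emph{Linear Algebra Appl.}, 376:143--171, 2004.

\bibitem{HN} T.~N.~Hoang and H.~Q.~Nguyen. Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706, 2026.

\bibitem{HES} K.~Huang, Y.~C.~Eldar, and N.~D.~Sidiropoulos. Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms. arXiv:1603.05215, 2016.

\bibitem{JDS} M.~Jeeninga, C.~De~Persis, and A.~van~der~Schaft. DC power grids with constant-power loads, Parts I and II. \emph{IEEE Trans. Automat. Control}, 68(1), 2023.

\bibitem{KK} S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.}, 26:143--154, 2003.

\bibitem{KKA} M.~Kojima, S.~Kim, and N.~Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

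\bibitem{McC} S.~McCullough. Extremal properties of outer polynomial factors. \emph{Proc. Amer. Math. Soc.}, 132:815--825, 2004. See also arXiv:2612.34755.

\bibitem{MW} J.~W.~McLean and H.~J.~Woerdeman. Spectral factorizations and sums of squares representations via semidefinite programming. \emph{SIAM J. Matrix Anal. Appl.}, 23:646--655, 2002.

\bibitem{Per} A.~Peregudin. Sharp quadratic majorants of weighted power means of quadratic forms. arXiv:2609.39921, 2026.

\bibitem{PT} I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Rev.}, 49:371--418, 2007.

\bibitem{Rob} E.~A.~Robinson. \emph{Random Wavelets and Cybernetic Systems}. Griffin, 1962.

\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SV} H.~Schneider and M.~Vidyasagar. Cross-positive matrices. \emph{SIAM J. Numer. Anal.}, 7:508--519, 1970.

\bibitem{She} J.~L.~Sheriff. \emph{The Convexity of Quadratic Maps and the Controllability of Coupled Systems}. PhD thesis, Harvard University, 2013.

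\bibitem{SL} S.~Sojoudi and J.~Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. \emph{SIAM J. Optim.}, 24:1746--1778, 2014.

\bibitem{Stu} B.~Sturmfels. \emph{Algorithms in Invariant Theory}. Springer, second edition, 2008.

\bibitem{WY} E.~P.~Wigner and M.~M.~Yanase. Information contents of distributions. \emph{Proc. Natl. Acad. Sci. USA}, 49:910--918, 1963.

\bibitem{Wil} J.~C.~Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\bibitem{Xia} Y.~Xia. A survey of hidden convex optimization. \emph{J. Oper. Res. Soc. China}, 8:1--28, 2020.

\bibitem{Zhang} S.~Zhang. Quadratic maximization and semidefinite relaxation. \emph{Math. Program.}, 87:453--465, 2000.

\end{thebibliography}

\end{document}
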